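# Lazy, Immediate or Persistent: Optimal Exploration in Static, Non-linear Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate regret model of Wang, Pasquini, Colin and Hjalmarsson predicts that a static non-linear plant should be explored either not at all or only at the start. We determine when the actual dual control problem behaves in this way, over all causal policies and for any number of inputs, outputs and parameters. Outside a nowhere dense set of parameters there are three cases. If the plant has a self-optimizing variable, the regret is logarithmic and every asymptotically optimal policy is lazy. If it has none and the measurement map has no fold at the optimum, every asymptotically optimal policy spends half of its regret immediately and then holds its input. If there is a fold, every policy that settles in this way is strictly suboptimal. For scalar plants with a fold, optimal exploration persists through every final fraction of the horizon.

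## I. Introduction

An input applied to an uncertain plant both incurs a cost and produces data. Feldbaum [1] showed that the best compromise solves a dynamic program over posterior distributions. That program can rarely be solved, and most of what is known concerns the growth of the regret with the horizon $T$. Lai and Robbins [2] obtained logarithmic regret for steering a static response to a set point. When the optimal input is uninformative, Cramér–Rao and van Trees arguments give lower bounds of order $\sqrt T$ in quadratic minimization [3], pricing [4] and linear quadratic control [5]. Recent work classifies the rates for linear systems [6], relates fast rates to identifiability of the controller [7], and finds the threshold for learning near one uninformative parameter [8].

A rate does not say when to explore. That question has been approached through experiment design [9], with the estimation error replaced by an inverse Fisher information. Such models favor exploring at the beginning for linear systems [10], [11]. Wang, Pasquini, Colin and Hjalmarsson [12] treated scalar static non-linear plants. They proved that an upper bound on an approximate regret is minimized either by no exploration (*lazy*) or by a single initial excitation (*immediate*). Gradina [13] has since proved that immediate exploration attains the sharp minimax constant in a scalar model where only the injected probe carries information. That model excludes the main difficulty of dual control, which is that the exploitation input also generates data. The extension cannot be taken for granted: in two-armed bandits, exploring first and then committing is strictly suboptimal [14].

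In this contribution we study the true regret of general smooth static plants and describe *all* asymptotically optimal policies. The answer depends on a second derivative of the measurement map, which does not appear in the Fisher information. For the cost $(u-\theta)^2$ and the measurement $(u-\theta)^k+e$, optimal exploration is lazy for $k=1$ and immediate for $k\ge3$. For $k=2$ it never stops, although this plant satisfies the convexity assumption of [12].

The lower bounds use a van Trees inequality [15] in a direction that depends on the data. It rests on a Bochner-type identity [16] and reflects the distinction between observed and expected information [17]. A Gronwall argument on the slack in this inequality then forces the structure of optimal policies. We also use Elfving's duality [18], the stochastic approximation idea of [2], and the observation that myopic beliefs cannot cross a confounding belief [19].

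## II. Problem statement

The input lies in a compact set $\mathcal U\subset\mathbb R^m$ and the unknown parameter in a bounded open set $\Theta\subset\mathbb R^d$. At time $t$ the input $u_t$ costs $\Phi(u_t,\theta)$ and yields the measurement
$$y_t=h(u_t,\theta)+e_t\in\mathbb R^p,$$
where the $e_t$ are independent $N(0,I)$. Let $\Theta^+$ be a closed $\varepsilon_0$-neighborhood of $\Theta$, for some $\varepsilon_0>0$.

**Assumption 1.** The functions $\Phi$ and $h$ are smooth near $\mathcal U\times\Theta^+$. For $\theta\in\Theta^+$, the cost has a unique minimizer $U(\theta)$, which is interior to $\mathcal U$, and $H(\theta)=\frac12\partial_u^2\Phi(U(\theta),\theta)\succ0$. There are finitely many inputs $u^i$ and a constant $c>0$ such that $\sum_i|h(u^i,\theta)-h(u^i,\theta')|^2\ge c|\theta-\theta'|^2$ on $\Theta^+$.

A policy may depend on $T$ and on a random seed. Let $\mathcal F_t$ be generated by the seed and $y_1,\dots,y_t$, so that $u_{t+1}$ is $\mathcal F_t$-measurable. The parameter has a prior density $\pi$ that is smooth and positive on an open set $\Omega\subset\Theta$ and zero elsewhere. Put $r(u,\theta)=\Phi(u,\theta)-\Phi(U(\theta),\theta)$ and
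$$R_n(\theta)=\mathbb E_\theta\sum_{t\le n}r(u_t,\theta),\qquad \bar R_n=\mathbb E R_n(\theta),\qquad B_T=\inf_{\text{policies}}\bar R_T .$$
We call a policy, meaning a sequence indexed by $T$, *optimal* if $\bar R_T\le(1+o(1))B_T+O(1)$. The exact dual controller is one such policy.

Every policy can be written as $u_t=u_t^*+\alpha_t$. The exploitation input $u_t^*$ minimizes $\mathbb E[\Phi(u,\theta)\mid\mathcal F_{t-1}]$ over $\mathcal U$, and $\alpha_t$ is the exploration input. This gives the exact decomposition
$$\bar R_T=\sum_{t\le T}\mathbb E r(u_t^*,\theta)+\sum_{t\le T}x_t,\qquad x_t=\mathbb E[r(u_t,\theta)-r(u_t^*,\theta)]\ge0. \tag{1}$$
If $r=|u-U(\theta)|^2$ and $\mathcal U$ is convex, then $x_t=\mathbb E|\alpha_t|^2$, the decision variable of [12].

## III. Plant types & the price of information

### A. Plant types

Define
$$J=\partial_\theta U,\qquad G(u,\theta)=\partial_\theta h(u,\theta),\qquad G_0(\theta)=G(U(\theta),\theta),$$
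$$K=\ker G_0,\qquad S=JK,\qquad N=I-G_0G_0^+,$$
where $G_0^+$ is the pseudoinverse. Parameter changes in $K$ are invisible to first order at the optimal input, and $S$ contains the shifts of the optimum that they cause. They may be visible to second order, through
$$q(z,z')=N\,\partial_\theta^2h(U(\theta),\theta)[z,z'],\qquad z,z'\in K .$$
This is the intrinsic second derivative [20] of the map $\theta'\mapsto h(U(\theta),\theta')$. We say that the measurement has a *fold* if $q\neq0$. There is no fold if $h$ is affine in $\theta$ or if $G_0$ has full row rank.

Call $\theta$ *regular* if $\dim K$ and $\dim S$ are constant near $\theta$. Within the regular set, define
$$\Theta_L=\{S=0\},\qquad \Theta_I=\operatorname{int}\{S\ne0,\ q=0\},\qquad \Theta_F=\{q\ne0\}.$$

A *self-optimizing variable* at $\theta_0$ (cf. [21], [22]) is a smooth function $\sigma(u,y)\in\mathbb R^m$ with two properties. It vanishes at $(U(\theta),h(U(\theta),\theta))$ for all $\theta$ near $\theta_0$, and $u\mapsto\sigma(u,h(u,\theta_0))$ has a nonsingular Jacobian at $U(\theta_0)$.

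**Lemma 1.** (a) The three sets are open and disjoint, and their union is dense in $\Theta$. If $\Theta$ is connected and $\Phi,h$ are real analytic, one of them has full measure.

(b) A regular $\theta_0$ lies in $\Theta_L$ if and only if it has a self-optimizing variable. In that case, for all $\theta,\theta'$ near $\theta_0$,
$$|U(\theta)-U(\theta')|\le C\,|h(U(\theta'),\theta)-h(U(\theta'),\theta')|. \tag{2}$$

*Proof.* See Appendix A.

### B. The price of information

Let $\|\cdot\|$ be the Frobenius norm. Define $\Lambda(\theta)=\|H^{1/2}JG_0^+\|^2$ and
$$\gamma(\theta)=\max_{V\in\mathcal V(\theta)}\operatorname{tr}(H^{1/2}JV),$$
$$\mathcal V(\theta)=\{V\in\mathbb R^{d\times m}:\ \|G(u,\theta)V\|^2\le r(u,\theta)\ \text{ for all }u\in\mathcal U\}.$$
Write $\bar\Lambda$ and $\bar\gamma$ for their prior means.

A *design* is a finitely supported nonnegative measure $\mu$ on $\mathcal U$. When $M(\mu,\theta)=\int G^\top G\,d\mu\succ0$, put
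$$F(\mu,\theta)=\int r\,d\mu+\operatorname{tr}(HJM^{-1}J^\top).$$

**Lemma 2.** We have $\inf_\mu F(\mu,\theta)=2\gamma(\theta)$. The function $\gamma$ is bounded, is continuous at regular points, and is positive exactly when $S\ne0$. If $\Omega$ consists of regular points and $\varepsilon>0$, there is a smooth field $V(\theta)\in\mathcal V(\theta)$, compactly supported in $\Omega$, with
$$g:=\mathbb E\operatorname{tr}(H^{1/2}JV)\in[\bar\gamma-\varepsilon,\bar\gamma]. \tag{3}$$

*Proof.* See Appendix A.

**Example 1.** Let $\Phi=(u-\theta)^2$, $h=(u-\theta)^k$, $\mathcal U=[-2,2]$ and $\Theta=(-1,1)$.

- For $k=1$, $\Theta=\Theta_L$ and $\Lambda=1$.
- For $k=2$, $\Theta=\Theta_F$ and $\gamma=1/2$.
- For $k\ge3$, $\Theta=\Theta_I$ and $\gamma=k^{-1}(2+|\theta|)^{2-k}$.

## IV. Theoretical results

**Definition 1.** A policy is *lazy* if $\sum_{t\le T}x_t=o(\log T)$. The following three properties are required for every $s\in(0,1)$. A policy

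- is *immediate* if $\sum_{t>sT}x_t=o(\sqrt T)$;
- *settles* if $\mathbb E\min_v\sum_{t>sT}|u_t-v|^2=o(\sqrt T)$;
- is *persistent* if $\liminf_T T^{-1/2}\sum_{t>sT}x_t>0$.

**Theorem 1.** Let Assumption 1 hold.

**(L)** Suppose that $\overline\Omega\subset\Theta_L$ and that (2) holds on $\overline\Omega$. Then $B_T=(\bar\Lambda+o(1))\log T$, and every optimal policy is lazy.

**(I)** Suppose that $\Omega\subset\Theta_I$. Then $B_T=(2\bar\gamma+o(1))\sqrt T$. Every optimal policy is immediate, settles, and satisfies
$$\bar R_{\lfloor sT\rfloor}=(1+s+o(1))\,\bar\gamma\sqrt T\qquad\text{for every }s\in(0,1]. \tag{4}$$

**(F)** Suppose that $\Omega\subset\Theta_F$. Then the best regret of a policy that settles is $(2\bar\gamma+o(1))\sqrt T$, whereas
$$\sqrt2\,\bar\gamma\le\liminf_T\frac{B_T}{\sqrt T}\le\limsup_T\frac{B_T}{\sqrt T}<2\bar\gamma .$$
Hence no optimal policy settles.

*Proof.* See Appendices B–F.

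In the scalar setting of [12], the late motion of the input must include deliberate exploration.

**Theorem 2.** Let Assumption 1 hold with $d=m=p=1$, and let $\Omega$ be an interval with $\overline\Omega\subset\Theta_F$. Then every optimal policy is persistent.

*Proof.* See Appendix G.

**Remark 1.** Letting $s\downarrow0$ in (4) shows that half of the regret is incurred in a vanishing initial fraction of the horizon. Without a fold, a held input reveals nothing, on the relevant scale, about its error along $S$. With a fold it reveals a quadratic function of that error but not its sign. A large reading then makes a new experiment worthwhile.

**Remark 2.** None of the policies constructed below uses the true parameter. Their regret bounds are locally uniform in $\theta$, and the lower bounds apply to the uniform prior on a small ball. The constants in Theorem 1, evaluated at $\theta_0$, therefore also describe the minimax regret over a ball around $\theta_0$, when first $T\to\infty$ and then the radius tends to zero.

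**Remark 3.** Condition (2) in part (L) excludes confusion between distant parameters. By Lemma 1 it holds automatically on small neighborhoods.

## V. Examples (continued)

### A. Failure of the dichotomy

Take $k=2$ in Example 1. The incremental information function of [12] is $\mathcal I(x,v)=4(x+v)$, which is nonnegative, increasing and convex. The criterion in [12, Theorem 1] selects immediate exploration for large $T$. By Theorem 2, every optimal policy for the true regret is persistent.

### B. The effect of a sensor offset

The example in [12] is $\Phi=u^2+2(\theta+1)u$ and $h=\theta u^2$. Take $\mathcal U=[-b,b]$ with $b$ large enough, and let $\Omega$ be bounded away from $-1$. Part (L) applies with $\Lambda=(1+\theta)^{-4}$. The benefit of an initial pulse, observed in [12] at $T=50$, is thus of lower order than the regret.

Now add an unknown offset, so that $h=\theta u^2+\theta_2$. The kernel $K$ is spanned by $(-1,U^2)$, and $N=0$, so part (I) applies. The vector $V=v(-1,U^2)^\top$ is feasible exactly when $|v|\,|u+U|\le1$ on $\mathcal U$. Hence
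$$B_T\sim2\sqrt T\;\mathbb E\,\frac1{b+|1+\theta|}.$$

### C. The effect of knowing the optimal cost

Let $\Phi=h=|u-\theta_1|^2+\theta_2$ with $\theta_1\in\mathbb R^m$. Feasibility means that the $\theta_2$ row of $V$ vanishes and the remaining block has operator norm at most $1/2$. Thus $\gamma=m/2$. If $\theta_2$ is unknown, part (I) gives $B_T\sim m\sqrt T$. If $\theta_2$ is known, $\gamma$ is unchanged but there is a fold. This knowledge is worth nothing, to first order, to a policy that settles. It saves order $\sqrt T$ for an optimal policy.

## VI. Conclusion

For smooth static plants without a fold, the lazy-or-immediate principle of [12] holds for the true regret, and every optimal policy obeys it. With a fold, exploring and then holding the input is strictly suboptimal, and for scalar plants exploration must continue to the end.

Two questions remain open for folded plants: the exact regret constant, and whether Theorem 2 extends to several dimensions. Our results are first-order asymptotics for bounded inputs. They do not describe the local regret at irregular parameters, such as $\theta=-1$ in the example of [12].

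## References

[1] A. A. Feldbaum, "Dual control theory I," *Autom. Remote Control*, 21, 1960.

[2] T. L. Lai and H. Robbins, "Adaptive design and stochastic approximation," *Ann. Statist.*, 7, 1979.

[3] B. A. Pearlmutter, "Bounds on query convergence," arXiv:cs/0511088.

[4] N. B. Keskin and A. Zeevi, "Dynamic pricing with an unknown demand model," *Oper. Res.*, 62, 2014.

[5] I. Ziemann and H. Sandberg, "Regret lower bounds for learning linear quadratic Gaussian systems," arXiv:2201.01680.

[6] Z. Liu, "Minimax regret rates for adaptive LQG control on fixed parameter sets," arXiv:2611.01739.

[7] L. Vignola, M. Zeilinger and B. D. Lee, "Polylogarithmic regret via certainty equivalence in degenerate LQR," arXiv:2611.21927.

[8] C. Jia, "Sharp critical minimax laws and no-learning thresholds in continuous-time adaptive control," arXiv:2609.33154.

[9] L. Pronzato, "Optimal experimental design and some related control problems," *Automatica*, 44, 2008.

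[10] M. Forgione, X. Bombois and P. M. J. Van den Hof, "Data-driven model improvement for model-based control," *Automatica*, 52, 2015.

[11] K. Colin, H. Hjalmarsson and X. Bombois, "Optimal exploration strategies for finite horizon regret minimization in some adaptive control problems," arXiv:2211.07949.

[12] Y. Wang, M. Pasquini, K. Colin and H. Hjalmarsson, "Regret minimization in scalar, static, non-linear optimization problems," arXiv:2403.15344.

[13] I. Gradina, "Information-exploration trade-off under identification: Sharp regret constants and probe-variance caps," arXiv:2612.11287.

[14] A. Garivier, E. Kaufmann and T. Lattimore, "On explore-then-commit strategies," arXiv:1605.08988.

[15] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality," *Bernoulli*, 1, 1995.

[16] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

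[17] B. Efron and D. V. Hinkley, "Assessing the accuracy of the maximum likelihood estimator," *Biometrika*, 65, 1978.

[18] G. Elfving, "Optimum allocation in linear regression theory," *Ann. Math. Statist.*, 23, 1952.

[19] J. M. Harrison, N. B. Keskin and A. Zeevi, "Bayesian dynamic pricing policies," *Management Sci.*, 58, 2012.

[20] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*, Springer, 1973.

[21] V. Alstad and S. Skogestad, "Null space method for selecting optimal measurement combinations as controlled variables," *Ind. Eng. Chem. Res.*, 46, 2007.

[22] C. Zhou et al., "Generalized global self-optimizing control for chemical processes: Part II," arXiv:2605.08438.

[23] T. G. Kurtz and P. Protter, "Weak limit theorems for stochastic integrals and stochastic differential equations," *Ann. Probab.*, 19, 1991.

[24] D. W. Stroock and S. R. S. Varadhan, "On the support of diffusion processes with applications to the strong maximum principle," *Proc. Sixth Berkeley Symp.*, III, 1972.

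## Appendix

Write $\delta=u-U(\theta)$, $\delta_t=u_t-U(\theta)$, $Q_n=\sum_{t\le n}|\delta_t|^2$ and $\rho_n=\sum_{t\le n}r(u_t,\theta)$. The symbols $\bar u_n,\bar y_n,\bar e_n,\bar\delta_n$ denote averages over $t\le n$. Put $\langle a,b\rangle_H=a^\top Hb$ and $\|X\|_k=(\mathbb E|X|^k)^{1/k}$. The constants $c,C>0$ may change between occurrences and do not depend on $T$. By compactness,
$$c|\delta|^2\le r\le C|\delta|^2,\qquad r=|\delta|_H^2+O(|\delta|^3).$$
Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$.

### A. Proofs of Lemmas 1 and 2

Let $P(\theta)$ be the orthogonal projector onto $K$. It is smooth on the regular set. Write $G'[w]=\partial_uG(U(\theta),\theta)[w]$. Differentiating $G_0P=0$ and multiplying by $N$ gives
$$q(z,z')=-N\,G'[Jz]\,z',\qquad z,z'\in K. \tag{5}$$
Since $q$ is symmetric, it depends on $z,z'$ only through $Jz,Jz'$. In particular, $S=0$ implies $q=0$.

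*Proof of Lemma 1(a).* Disjointness follows from (5). The ranks of $G_0$ and $\binom{G_0}{J}$ are lower semicontinuous, so the regular set is open and dense. The three sets omit from it only the boundary of the open set $\{q\neq0\}$.

In the analytic case, both ranks are maximal outside a null set. There $P$ and $N$ are analytic matrices divided by the sum of the squared minors of $G_0$ whose order is its maximal rank. So each of $JP$ and $q(P\cdot,P\cdot)$ vanishes either identically or on a null set. ∎

*Proof of Lemma 1(b).* Write $h_u=\partial_uh(U(\theta),\theta)$ and $\Xi(\theta)=(U(\theta),h(U(\theta),\theta))$. If $\sigma$ exists, differentiating $\sigma(\Xi(\theta))=0$ gives $(\sigma_u+\sigma_yh_u)J=-\sigma_yG_0$. Hence $S=0$.

Conversely, let $\theta_0\in\Theta_L$. The derivative of $\Xi$ has kernel $K$ and thus constant rank. So $\Xi$ maps a neighborhood of $\theta_0$ onto a submanifold. Let $\mathsf p$ be a smooth compactly supported map that agrees, near $\Xi(\theta_0)$, with the nearest-point projection onto this submanifold. Define
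$$L_\vartheta(a,b)=a-JG_0^+(b-h_ua),\qquad \sigma_\vartheta(u,y)=L_\vartheta\big((u,y)-\mathsf p(u,y)\big),$$
with the matrices evaluated at $\vartheta$. Because $JG_0^+G_0=J$, the map $L_\theta$ annihilates the tangent space at $\Xi(\theta)$. Thus $\sigma_\vartheta(\Xi(\theta))=0$, and the derivative of $\sigma_\theta$ at $\Xi(\theta)$ is $L_\theta$. For $\theta,\vartheta$ near $\theta_0$, Taylor's formula gives
$$\sigma_\vartheta(u,h(u,\theta)+e)=\delta-JG_0^+e+O\big((|\delta|+|e|)(|\delta|+|e|+|\vartheta-\theta|)\big), \tag{6}$$
with the matrices now evaluated at $\theta$. So $\sigma_{\theta_0}$ is self-optimizing.

For $u=U(\theta')$ and $e=0$, with $\theta,\theta'$ close to $\vartheta=\theta_0$, the norm of (6) is at least $|\delta|/2$. Since $\sigma_{\theta_0}$ is Lipschitz and vanishes at $\Xi(\theta')$, (2) follows. ∎

*Proof of Lemma 2.* Let $\mu_0$ put unit mass at each $u^i$. Then $M(\mu_0,\theta)\succeq cI$, so the sets $\mathcal V(\theta)$ are compact and uniformly bounded. The identity
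$$\operatorname{tr}(HJM^{-1}J^\top)=\max_V\{2\operatorname{tr}(H^{1/2}JV)-\operatorname{tr}(V^\top MV)\}$$
gives $F\ge2\gamma$.

For the converse, replace $r$ by $r+\eta$ in the constraints. The value $\gamma_\eta$ decreases to $\gamma$ as $\eta\downarrow0$. The point $V=0$ is now strictly feasible, so Lagrange duality gives a finite measure $\mu\ge0$ with
$$2\operatorname{tr}(H^{1/2}JV)-\int(\|GV\|^2-r-\eta)\,d\mu\le2\gamma_\eta\quad\text{for all }V.$$
By Carathéodory's theorem, $\mu$ can be taken finitely supported. Then $F(\mu+\eta\mu_0,\theta)\le2\gamma_\eta+C\eta$. This proves the duality, and also that $\gamma$ is upper semicontinuous.

The constraint at $u=U(\theta)$ forces the columns of $V$ into $K$. Conversely, any such $V$ has $\|GV\|\le C|\delta|$, so a small multiple of it is feasible. Hence $\gamma>0$ exactly when $S\neq0$.

Let $\theta_0$ be regular, $V_0\in\mathcal V(\theta_0)$ and $0<a<1$. The function $r(u,\theta)-a^2\|G(u,\theta)P(\theta)V_0\|^2$ and its $u$-gradient vanish at $u=U(\theta)$. At $\theta_0$ the function is at least $(1-a^2)r$, so its Hessian at $U(\theta_0)$ is positive definite and it is positive elsewhere. By compactness it remains nonnegative for nearby $\theta$. Thus $aP(\theta)V_0\in\mathcal V(\theta)$ near $\theta_0$, which proves lower semicontinuity. Since $\mathcal V(\theta)$ is convex and contains $0$, a partition of unity combines these local fields into one satisfying (3). ∎

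### B. An information inequality with a data-dependent direction

Let $p_n\propto\pi(\theta)\exp(-\frac12\sum_{t\le n}|y_t-h(u_t,\theta)|^2)$ be the posterior density. Let $V\in\mathbb R^{d\times m}$ and $f\in\mathbb R^m$ be smooth functions of $\theta$ that may also depend on $\mathcal F_n$. Assume that they and their derivatives are bounded uniformly in the data on a fixed compact subset of $\Omega$, outside which $V$ vanishes. All derivatives are taken with the data held fixed. With $V^j$ the columns of $V$, define $\ell\in\mathbb R^m$ by
$$\ell^j=\operatorname{div}(p_nV^j)/p_n .$$

**Lemma 3.** Let $V^\circ(\theta)$ be a bounded field that does not depend on the data, and let $\hat u\in\mathcal U$ be $\mathcal F_n$-measurable. Then
$$\mathbb E\langle f,\ell\rangle=-\mathbb E\operatorname{tr}(\partial_\theta f\,V), \tag{7}$$
$$\mathbb E|\ell|^2\le\mathbb E\sum_{t\le n}\|G(u_t,\theta)V\|^2+C\big(1+\|\partial_\theta V\|_2^2+\sqrt n\,\|V-V^\circ\|_2\big), \tag{8}$$
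$$\mathbb E\operatorname{tr}(H^{1/2}JV)\le\big(\mathbb E r(\hat u,\theta)\big)^{1/2}(\|\ell\|_2+C). \tag{9}$$
The constant depends on the fields only through the compact set and the bounds on $V$ and $V^\circ$.

*Proof.* Identity (7) is integration by parts against $p_n$.

For a column $v$, with $l=\operatorname{div}v+v\cdot\nabla\log p_n$, it gives
$$\mathbb E l^2=-\mathbb E[v\cdot\nabla l]=-\mathbb E\big[v\cdot\nabla\operatorname{div}v+(\partial v\,v)\cdot\nabla\log p_n+v^\top\nabla^2\log p_n\,v\big].$$
Integrating the middle term by parts yields
$$\mathbb E l^2=\mathbb E\big[\operatorname{tr}((\partial v)^2)-v^\top\nabla^2\log p_n\,v\big].$$
Here $-\nabla^2\log p_n=\sum_tG^\top G-\nabla^2\log\pi-X_n$, with $X_n=\sum_{t,i}e_{t,i}\partial_\theta^2h_i(u_t,\theta)$. Given $\theta$, $X_n$ is a centered martingale, and $\|X_n\|_2\le C\sqrt n$. Its contribution vanishes if $V$ is replaced by $V^\circ$. Cauchy–Schwarz bounds the difference, and (8) follows.

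For small $|\delta|$, Taylor's formula gives $r=\delta^\top\tilde H\delta$, where $\tilde H(u,\theta)\succ0$ is smooth and equals $H$ at $\delta=0$. For small $a>0$, put $f=\chi(|\delta|^2/a)\tilde H^{1/2}\delta$, evaluated at $u=\hat u$. Then $|f|^2\le r$ and $\partial_\theta f=-H^{1/2}J+O(|\delta|)$. Now (7) and Cauchy–Schwarz give (9). ∎

### C. Exploring and then holding

A *$k$-pilot* applies each $u^i$ exactly $k$ times and returns a least-squares estimate $\vartheta$ over $\Theta^+$. By Assumption 1, $|\vartheta-\theta|$ is at most a constant times the norm of the averaged noise. Hence
$$\mathbb P_\theta(|\vartheta-\theta|>a)\le Ce^{-cka^2}. \tag{10}$$

Let $\mathcal D_T$ consist of the designs $\mu_0/\log T+\mu'$, where $\mu'$ has mass at most $\log T$ and at most $\log T$ atoms. The *basic policy* has three steps.

1. Run a $\lceil\sqrt T/\log T\rceil$-pilot.
2. Choose $\mu\in\mathcal D_T$ minimizing $F(\mu,\vartheta)$. Apply each atom $u$, of mass $\mu_u$, exactly $\lceil\sqrt T\mu_u\rceil$ times, and record the mean output $\bar y_u$.
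3. Hold the input $U(\hat\theta)$, where
$$\hat\theta=\vartheta+M(\mu,\vartheta)^{-1}\sum_u\mu_uG(u,\vartheta)^\top(\bar y_u-h(u,\vartheta)).$$
If $\hat\theta\notin\Theta^+$, use $\vartheta$ instead.

The first two steps last $O(\sqrt T\log T)$ instants, so this policy settles. Given the pilot,
$$\hat\theta-\theta=T^{-1/4}\zeta_T+O(|\vartheta-\theta|^2\log^2T), \tag{11}$$
where $\zeta_T$ is centered Gaussian with covariance at most $M(\mu,\vartheta)^{-1}$.

Up to logarithmic factors, every $L^k$ norm of $\vartheta-\theta$ and of $\hat\theta-\theta$ is $O(T^{-1/4})$. The event $\hat\theta\notin\Theta^+$ is therefore negligible. Also $r(U(\hat\theta),\theta)=|J(\hat\theta-\theta)|_H^2+O(|\hat\theta-\theta|^3)$. On $\mathcal D_T$, both $M^{-1}$ and $F$ have polylogarithmic Lipschitz constants in $\theta$. It follows that, uniformly on $\overline\Theta$,
$$R_T(\theta)\le\sqrt T\min_{\mu\in\mathcal D_T}F(\mu,\theta)+O(\sqrt T/\log T).$$
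Every fixed design is an admissible $\mu'$ for large $T$. By Lemma 2 there is a constant $C_0$ with
$$R_T(\theta)\le C_0\sqrt T\ \text{ for all }T,\theta,\qquad \limsup_T\frac{R_T(\theta_T)}{\sqrt T}\le2\gamma(\theta)\ \text{ if }\theta_T\to\theta. \tag{12}$$
The reverse Fatou lemma gives $\bar R_T\le(2\bar\gamma+o(1))\sqrt T$.

### D. Proof of Theorem 1(L)

*Step 1: a local recursion.* Fix $\theta_0\in\Theta_L$. Let $D\subset\mathcal U$ be the closed ball of small radius $a$ around $U(\theta_0)$. Let $\mathcal B$ be an open ball around $\theta_0$, of diameter at most $a$, on which $|U-U(\theta_0)|\le a/2$. Given $\vartheta\in\mathcal B$, start in $D$ and set
$$u_{t+1}=\operatorname{proj}_D(z_t),\qquad z_t=\bar u_t-\sigma_\vartheta(\bar u_t,\bar y_t).$$
Let $\theta\in\mathcal B$. Since $\bar y_t=h(\bar u_t,\theta)+\bar e_t+O(Q_t/t)$, equation (6) gives
$$z_t-U(\theta)=JG_0^+\bar e_t+O\big(Q_t/t+|\bar e_t|^2+|\vartheta-\theta|(|\bar\delta_t|+|\bar e_t|)\big). \tag{13}$$
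For small $a$ this implies
$$|\delta_{t+1}|\le|z_t-U(\theta)|\le C(|\bar e_t|+|\bar e_t|^2)+\frac1{4t}\sum_{j\le t}|\delta_j| .$$
Using $\sum_{j\le t}j^{-1/2}\le2\sqrt t$, induction shows that $\|\delta_t\|_4$ and $\|z_t-U(\theta)\|_4$ are $O(t^{-1/2})$.

The projection moves $z_t$ by at most $2|z_t-U(\theta)|^2/a$. So (13) gives
$$\|\delta_{t+1}-JG_0^+\bar e_t\|_2\le C(|\vartheta-\theta|t^{-1/2}+t^{-1}).$$
The regret of the recursion is therefore at most
$$(\Lambda(\theta)+C|\vartheta-\theta|)\log T+C. \tag{14}$$

*Step 2: a global policy.* Cover $\overline\Omega$ by finitely many such balls. Choose $\lambda>0$ so that the $\lambda$-neighborhood of each point of $\overline\Omega$ lies in one of them. Run a $k$-pilot with $k=\lceil\sqrt{\log T}\rceil$, minimizing over $\overline\Omega$; (10) still holds. Start the recursion in a ball containing the $\lambda$-neighborhood of $\vartheta$, and count time from this start. Raise an alarm when
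$$\Psi_t:=\sum_{j\le t}|u_j-\bar u_t|^2+t\operatorname{dist}\big((\bar u_t,\bar y_t),\Xi(\overline\Omega)\big)^2>k\log T .$$
After an alarm, run a $\lceil C_1\log T\rceil$-pilot and restart the recursion without alarms. For large $C_1$, (10) and (14) show that this costs $O(\log T)$.

By (2), $|u-U(\theta)|$ is comparable to the distance from $(u,h(u,\theta))$ to $\Xi(\overline\Omega)$. Also $t|\bar y_t-h(\bar u_t,\theta)-\bar e_t|^2\le C\sum_j|u_j-\bar u_t|^2$. Hence
$$Q_t\le C(\Psi_t+t|\bar e_t|^2),\qquad \Psi_t\le C(Q_t+t|\bar e_t|^2).$$
Moreover, $\mathbb E\max_{t\le T}t|\bar e_t|^2\le C\log T$.

Whatever the pilot returns, the expected regret until the alarm is thus $O(k\log T)$. If $|\vartheta-\theta|<\lambda$, it is bounded by (14), and Markov's inequality bounds the alarm probability by $C/k$. The opposite event has probability at most $Ce^{-ck}$. Adding these contributions gives $R_T(\theta)\le(\Lambda(\theta)+o(1))\log T$, uniformly on $\overline\Omega$.

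*Step 3: lower bound and laziness.* Consider any policy with $\bar R_T=O(\log T)$. Take $V=V^\circ=\psi\,G_0^+(H^{1/2}JG_0^+)^\top$, where $0\le\psi\le1$ is smooth and compactly supported in $\Omega$. Then $\operatorname{tr}(H^{1/2}JV)=\psi\Lambda$ and $\|GV\|^2\le\psi\Lambda+C|\delta|$. By (8), uniformly for $\log^2T\le n\le T$,
$$\mathbb E|\ell|^2\le n\,\mathbb E[\psi\Lambda]+C\sqrt{n\log T}=n(\mathbb E[\psi\Lambda]+o(1)).$$
By (9), $\mathbb E r(u_{n+1}^*,\theta)\ge(\mathbb E[\psi\Lambda]-o(1))/n$. Sum over $n$ and let $\psi\uparrow1$. The first sum in (1) is at least $(\bar\Lambda-o(1))\log T$. With Step 2, this determines $B_T$ and forces $\sum_t x_t=o(\log T)$ for every optimal policy. ∎

### E. Proof of Theorem 1(I)

**Lemma 4.** Let $\phi\ge0$ on $\mathcal U$ satisfy $|\phi(u)-A(\delta,\delta)|\le C|\delta|^3$, where $A$ is a symmetric bilinear form of norm at most $C$. Then, for all $u$ and $w$,
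$$\phi(u)-2A(\delta,w)+A(w,w)\ge-2C|\delta|^2|w|^{1/2}.$$

*Proof.* Since $U(\theta)$ is interior, $A$ is positive semidefinite. The left side is therefore at least $-C|\delta|^3$ and at least $-2C|\delta||w|$. Take the geometric mean of these bounds. ∎

Consider a policy with $\bar R_T=O(\sqrt T)$. Fix $s\in(0,1)$, $\varepsilon>0$, and a field $V$ as in (3). Put $n_0=\lfloor sT\rfloor$. All estimates below are uniform in $n_0\le n\le T$.

*Step 1: removing the mean input from the information.* Let $\Pi(\theta)$ be the $H$-orthogonal projector onto $S$. Define
$$w_n=\Pi\bar\delta_n,\qquad f_n=H^{1/2}w_n,\qquad \tilde V_n=V-G_0^+G'[w_n]V .$$
Since $q=0$ and $w_n\in S$, equation (5) gives $NG'[w_n]V=0$. This is the only place where the absence of a fold is used. It follows that
$$G(u,\theta)\tilde V_n=G(u,\theta)V-G'[w_n]V+O(|\delta||w_n|).$$
Also $G(u,\theta)V=G'[\delta]V+O(|\delta|^2)$. Expand the square and apply Lemma 4 with $\phi=r-\|GV\|^2$ and $A(\delta,\delta)=|\delta|_H^2-\|G'[\delta]V\|^2$. This gives
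$$\|G(u,\theta)\tilde V_n\|^2\le r(u,\theta)-2\langle\delta,w_n\rangle_H+|w_n|_H^2+C|w_n|^{1/2}(|\delta|^2+|w_n|^2).$$
Sum over $u_1,\dots,u_n$, using $\langle\bar\delta_n,w_n\rangle_H=|f_n|^2$ and $n|w_n|^2\le CQ_n$:
$$\sum_{t\le n}\|G(u_t,\theta)\tilde V_n\|^2\le\rho_n-n|f_n|^2+C|w_n|^{1/2}Q_n. \tag{15}$$

*Step 2: the lower bound.* Put $\mathcal E_n=\{Q_n\le T^{3/4}\}$ and $V_n=\chi(T^{-3/4}Q_n)\tilde V_n$. On $\mathcal E_n$ we have $|w_n|\le CT^{-1/8}$ and $|\nabla_\theta Q_n|\le CT^{7/8}$. Markov's inequality gives $\mathbb P(Q_n>T^{3/4}/2)\le CT^{-1/4}$. Hence
$$\|\partial_\theta V_n\|\le CT^{1/8},\qquad\|V_n-V\|_2\le CT^{-1/8}.$$
Let $\ell_n$ be the vector associated with $V_n$ in Lemma 3. It vanishes outside $\mathcal E_n$. On the support of $V$ we have $\partial_\theta f_n=-H^{1/2}\Pi J+O(|\bar\delta_n|)$ and $\Pi JV=JV$. So (7), (8) and (15) give
$$\mathbb E\langle f_n,\ell_n\rangle=g+o(1),\qquad \mathbb E|\ell_n|^2\le\mathbb E\big[\rho_n-n|f_n|^2;\mathcal E_n\big]+o(\sqrt T). \tag{16}$$
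Consequently
$$0\le\mathbb E\big|\ell_T-\sqrt Tf_T1_{\mathcal E_T}\big|^2\le\mathbb E[\rho_T;\mathcal E_T]-2g\sqrt T+o(\sqrt T).$$
Since $\varepsilon$ is arbitrary,
$$\mathbb E[\rho_T;\mathcal E_T]\ge(2\bar\gamma-o(1))\sqrt T. \tag{17}$$
Together with Appendix C, this determines $B_T$.

*Step 3: propagating the slack backwards.* Now let the policy be optimal. By (17), $\mathbb E[\rho_T;\mathcal E_T^c]=o(\sqrt T)$. Since $\mathcal E_n^c\subset\mathcal E_T^c$ and $n|f_n|^2\le C\rho_T$, the restriction to $\mathcal E_n$ in (16) can be dropped. Splitting on $\mathcal E_T$ also gives
$$\sum_{n=n_0}^{T-1}\mathbb E\big[|\delta_{n+1}|^2|w_n|^{1/2}\big]=o(\sqrt T). \tag{18}$$
Define
$$Z_n=\ell_n-\sqrt Tf_n,\qquad \Delta_n=\bar R_n+(T-n)\mathbb E|f_n|^2-(2\bar\gamma-3\varepsilon)\sqrt T .$$
For large $T$, (16) and optimality give
$$\mathbb E|Z_n|^2\le\Delta_n,\qquad\Delta_T\le4\varepsilon\sqrt T. \tag{19}$$

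Put $v_n=\delta_{n+1}-w_n$. Then $w_{n+1}=w_n+\Pi v_n/(n+1)$, so
$$|f_{n+1}|^2-|f_n|^2\ge\frac{2\langle w_n,v_n\rangle_H}{n+1}.$$
Lemma 4 with $\phi=r-c|\delta|^2$ gives
$$r(u_{n+1},\theta)-|f_n|^2\ge2\langle w_n,v_n\rangle_H+c|v_n|^2-C|\delta_{n+1}|^2|w_n|^{1/2}.$$
Combining the two inequalities,
$$\Delta_{n+1}-\Delta_n\ge c\,\mathbb E|v_n|^2+\frac{2T}{n+1}\mathbb E\langle w_n,v_n\rangle_H-C\,\mathbb E\big[|\delta_{n+1}|^2|w_n|^{1/2}\big].$$

The middle term equals $\frac{2\sqrt T}{n+1}\mathbb E\langle\ell_n-Z_n,H^{1/2}\Pi v_n\rangle$. We bound its two parts separately.

- We have $\Pi v_n=\Pi(u_{n+1}-\bar u_n)$, and $u_{n+1}-\bar u_n$ is $\mathcal F_n$-measurable. By (7), the part containing $\ell_n$ has absolute value at most $CT^{-1/2}\mathbb E|u_{n+1}-\bar u_n|$. These bounds sum to $O(T^{1/4})$.
- By Young's inequality and (19), the part containing $Z_n$ is at least $-\frac c2\mathbb E|v_n|^2-A_s\Delta_n/T$. The constant $A_s$ does not depend on $\varepsilon$ or $V$.

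With (18), we obtain
$$\Delta_{n+1}\ge(1-A_s/T)\Delta_n+\tfrac c2\mathbb E|v_n|^2-\eta_n,\qquad \eta_n\ge0,\quad\sum_n\eta_n=o(\sqrt T).$$
Iterating from $n_0$ to $T$ gives
$$0\le\Delta_{n_0}+\frac c2\sum_{n=n_0}^{T-1}\mathbb E|v_n|^2\le e^{2A_s}(4\varepsilon+o(1))\sqrt T, \tag{20}$$
and both terms in the middle are nonnegative.

*Step 4: consequences.* Neither $v_n$ nor $f_n$ depends on $\varepsilon$. Hence (20) implies
$$\sum_{n=n_0}^{T-1}\mathbb E|v_n|^2=o(\sqrt T),\qquad \bar R_{n_0}+(T-n_0)\mathbb E|f_{n_0}|^2=(2\bar\gamma+o(1))\sqrt T. \tag{21}$$
The recursion for $w_n$ now gives $\|w_n-w_{n_0}\|_2=o(T^{-1/4})$. Since $u_{n+1}-U(\theta)-w_{n_0}=v_n+w_n-w_{n_0}$, the policy settles.

For $n\in\{n_0,T\}$ we have $\|f_n\|_2\le CT^{-1/4}$ and $\|Z_n\|_2\le C\sqrt\varepsilon\,T^{1/4}$, with $C$ independent of $\varepsilon$. Thus
$$\sqrt T\,\mathbb E|f_n|^2=\mathbb E\langle f_n,\ell_n-Z_n\rangle=g+O(\sqrt\varepsilon)+o(1).$$
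So $\sqrt T\,\mathbb E|f_n|^2\to\bar\gamma$, and (21) yields (4).

Finally, $\|\ell_T\|_2\le(\sqrt{\bar\gamma}+2\sqrt\varepsilon+o(1))T^{1/4}$. Each $u_t^*$ is $\mathcal F_T$-measurable. By (9), with $\varepsilon$ arbitrary, $\min_t\mathbb E r(u_t^*,\theta)\ge(\bar\gamma-o(1))/\sqrt T$. Together with (4),
$$\sum_{t>n_0}x_t\le\bar R_T-\bar R_{n_0}-(1-s)(\bar\gamma-o(1))\sqrt T=o(\sqrt T).\qquad∎$$

### F. Proof of Theorem 1(F)

*Step 1: lower bounds.* Take $V=V^\circ$ as in (3), with $\varepsilon<\bar\gamma$. By (8) and (9), every $\mathcal F_n$-measurable input $\hat u$ satisfies
$$\mathbb E r(\hat u,\theta)\ge g^2\big/\big(\bar R_n^{1/2}+C\big)^2. \tag{22}$$
Choose $C'$ so that $(\sqrt R+C)^2\le(1+\varepsilon)(R+C')$ for all $R\ge0$. With $\hat u=u_{n+1}$, (22) shows that $(\bar R_n+C')^2$ increases by at least $2g^2/(1+\varepsilon)$ at each step. Letting $\varepsilon\downarrow0$ gives the lower bound $\sqrt2\,\bar\gamma$.

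Suppose that the policy settles. We may restrict to a subsequence with $\bar R_T=O(\sqrt T)$. Let $s<1/2$ and $n=\lfloor2sT\rfloor$. By averaging, there is a deterministic $j\in(sT,n]$ with $\sum_{t>n}\mathbb E|u_t-u_j|^2=o(\sqrt T)$. Also $|r(u_t,\theta)-r(u_j,\theta)|\le C|u_t-u_j|(|\delta_t|+|\delta_j|)$. Cauchy–Schwarz, (22) and the arithmetic-geometric mean inequality give
$$\bar R_T\ge\bar R_n+(T-n)\mathbb E r(u_j,\theta)-o(\sqrt T)\ge2g\sqrt{T-n}-o(\sqrt T).$$
Letting $s,\varepsilon\downarrow0$ gives $2\bar\gamma$. The basic policy attains this value.

*Step 2: a policy with an alarm.* Fix $\theta_0\in\Omega$. Choose a unit vector $b$ in the range of $N(\theta_0)$ such that $b^\top q(z,z)>0$ for some $z\in K$. Fix a design $\mu$ with $M(\mu,\theta_0)\succ0$, a threshold $\lambda$, and a small open ball $\mathcal B\subset\Omega$ around $\theta_0$.

Modify the basic policy when its pilot lands in $\mathcal B$. Use $\mu$ in step 2. Hold $U(\hat\theta)$ for $\lfloor T/2\rfloor$ instants, with mean output $\bar y$, and compute
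$$Y_T=\sqrt T\,b^\top N(\hat\theta)\big(\bar y-h(U(\hat\theta),\hat\theta)\big).$$
If $Y_T>\lambda$, restart the basic policy for the remaining time. Otherwise keep holding.

Let the true parameter converge to $\theta\in\mathcal B$. By (11), $T^{1/4}(\hat\theta-\theta)$ converges in law to $\zeta\sim N(0,M(\mu,\theta)^{-1})$, with bounded fourth moments. Expand $h$ in its second argument around $\hat\theta$. The matrix $N(\hat\theta)$ removes the linear term, so jointly
$$Y_T\Rightarrow Y=\tfrac12b^\top N\partial_\theta^2h[\zeta,\zeta]+\sqrt2\,|Nb|\,e,$$
where $e\sim N(0,1)$ is independent of $\zeta$. By (12), the upper limit of $R_T/\sqrt T$ is at most
$$\tilde F(\theta)=F(\mu,\theta)-\mathbb E\big[\tfrac12|J\zeta|_H^2-C_0;\ Y>\lambda\big].$$
This function is continuous near $\theta_0$ and does not depend on $\mathcal B$.

For $\theta\notin\overline{\mathcal B}$, the modification is negligible by (10). The regret is uniformly $O(\sqrt T)$ by (11) and (12). It therefore suffices to find $\mu,\lambda$ with $\tilde F(\theta_0)<2\gamma(\theta_0)$. We can then shrink $\mathcal B$ until $\tilde F<2\gamma$ on it and apply the reverse Fatou lemma.

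*Step 3: the alarm gives a strict gain.* Work at $\theta_0$. By (5), $\tilde q(Jz)=\frac12b^\top q(z,z)$ defines a quadratic form on $S$ that takes a positive value. Let $\mathsf Q$ be the standard normal tail function. For a covariance $\Sigma$ with range in $S$, put
$$\Gamma_\lambda(\Sigma)=\mathbb E\Big[\big(\tfrac12|\omega|_H^2-C_0\big)\,\mathsf Q\Big(\frac{\lambda-\tilde q(\omega)}{\sqrt2}\Big)\Big],\qquad\omega\sim N(0,\Sigma).$$
This is continuous in $\Sigma$.

Take designs $\mu_k$ with $F(\mu_k,\theta_0)\to2\gamma(\theta_0)$. Let the columns of $E$ be an orthonormal basis of $K$. Adding mass at $U(\theta_0)$ to $\mu_k$ does not increase $F$. As that mass tends to infinity, the inverse information tends to $E(E^\top M(\mu_k)E)^{-1}E^\top$. Hence
$$\inf_\mu\tilde F(\theta_0)\le F(\mu_k,\theta_0)-\Gamma_\lambda(\Sigma_k),\qquad \Sigma_k=JE(E^\top M(\mu_k)E)^{-1}E^\top J^\top. \tag{23}$$
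The $\Sigma_k$ are bounded because $\operatorname{tr}(H\Sigma_k)\le F(\mu_k,\theta_0)$. Since $\|GE\|^2\le Cr$, the matrices $E^\top M(\mu_k)E$ are bounded too, so $\Sigma_k\succeq cJEE^\top J^\top$. A subsequence thus converges to a matrix $\Sigma$ whose range is exactly $S$.

Let $A$ be the maximum of $\tilde q$ on $\{\omega\in S:\frac12|\omega|_H^2\le C_0+1\}$. Under $N(0,\Sigma)$, the event $\tilde q(\omega)\ge A+1$ has probability $p_0>0$. Therefore
$$\Gamma_\lambda(\Sigma)\ge p_0\,\mathsf Q\Big(\frac{\lambda-A-1}{\sqrt2}\Big)-C_0\,\mathsf Q\Big(\frac{\lambda-A}{\sqrt2}\Big).$$
The ratio of the first tail to the second tends to infinity with $\lambda$. Fix $\lambda$ with $\Gamma_\lambda(\Sigma)>0$ and let $k\to\infty$ in (23). ∎

### G. Proof of Theorem 2

Here $G_0=0$ and $J\ne0$ on $\overline\Omega$, so we reparametrize to have $U(\theta)=\theta$. Put $\kappa=\frac12\partial_\theta^2h(U(\theta),\theta)$, which is bounded away from zero. By (5),
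$$G_t:=G(u_t,\theta)=-2\kappa\delta_t+O(\delta_t^2).$$
Suppose that an optimal policy has $\sum_{t>sT}x_t=o(\sqrt T)$ along a subsequence, for some $s\in(0,1)$. We will improve it by order $\sqrt T$. Write $\tau=n/T$. Stochastic orders below are uniform in $\lfloor sT\rfloor\le n\le T$.

*Step 1: the posterior.* With sums over $t\le n$, define
$$W=T^{-1/2}\sum e_t,\qquad \beta=T^{1/4}\bar\delta_n,\qquad I=T^{-1/2}\sum G_t^2,\qquad X=T^{-1/4}\sum G_te_t .$$
Since $\mathbb E Q_T=O(\sqrt T)$, all four are $O_P(1)$. For bounded $z$,
$$h(u_t,\theta+T^{-1/4}z)-h(u_t,\theta)=T^{-1/4}G_tz+T^{-1/2}\kappa z^2+O(T^{-1/2}|\delta_t|+T^{-3/4}).$$
The $z$-derivative of the remainder obeys the same bound, and the expected sum of the squared bounds tends to zero. By Doob's inequality, applied to this derivative and integrated in $z$, the remainder changes the log-likelihood by $o_P(1)$, uniformly for bounded $z$.

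The log-posterior at $\theta+T^{-1/4}z$ is therefore, up to a constant and $o_P(1)$,
$$-\tfrac12\kappa^2\tau z^4+2\kappa^2\tau\beta z^3+(\kappa W-I/2)z^2+Xz .$$
Substitute $\omega=z-\beta$, the rescaled distance from $\bar u_n$. Up to a constant, this becomes
$$-\tfrac12\kappa^2\tau\,\omega^4+b\,\omega^2+a\,\omega, \tag{24}$$
$$b=\kappa W-I/2+3\kappa^2\tau\beta^2,\qquad a=X+2b\beta-2\kappa^2\tau\beta^3 .$$
Write $\xi=(\kappa^2\tau,a,b)$. Let $P_\xi$ be the law whose log-density is (24) up to a constant, and let $\nu=\nu(\xi)$ be its mean. The function $\nu$ is smooth, and it is odd in $a$ with positive $a$-derivative. Thus $\nu/a$ extends to a smooth positive function.

To control the tails, choose a deterministic $j\le sT$ with $\mathbb E\delta_j^2=O(T^{-1/2})$. The posterior second moment of $z$ is at most $2\sqrt T(\mathbb E[\delta_j^2\mid\mathcal F_n]+\delta_j^2)$. This is $O_P(1)$ by the maximal inequality. Hence the posterior of $\omega$ differs from $P_\xi$ by $o_P(1)$, both in total variation and in mean.

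Up to $o_P(1)$, the vector $\xi$ can be computed from the log-posterior at $\omega=0,\pm1,2$. So there is an $\mathcal F_n$-measurable $\hat\xi$ with $\hat\xi=\xi+o_P(1)$.

*Step 2: the limiting dynamics.* The posterior expected loss $\bar r_n(u)=\mathbb E[r(u,\theta)\mid\mathcal F_n]$ differs from $r(\cdot,\theta)$ by $o_P(1)$ in $C^2(\mathcal U)$. With probability tending to one, therefore,
$$\bar r_n(u)-\bar r_n(u_{n+1}^*)\ge c(u-u_{n+1}^*)^2\quad\text{for all }u\text{ and }n.$$
Our supposition then gives $\sum_{t>sT}\alpha_t^2=o_P(\sqrt T)$.

At the posterior mean of $\theta$, Taylor's formula bounds $|\bar r_n'|$ by a constant times the posterior variance. So $u_{n+1}^*$ is within $O_P(T^{-1/2})$ of that mean. It follows that
$$T^{1/4}\delta_{n+1}=\beta+\nu+\epsilon_n,\qquad T^{1/4}G_{n+1}=-2\kappa(\beta+\nu)+\epsilon_n',$$
where $T^{-1}\sum_n(\epsilon_n^2+\epsilon_n'^2)=o_P(1)$. These errors are predictable given $\theta$, so their contribution to $X$ is also $o_P(1)$.

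Thus $(W,\tau\beta,I,X)$ is, up to $o_P(1)$, an Euler scheme with smooth coefficients that stays bounded in probability. It is tight on $[s,1]$, with continuous limits. Stochastic integrals against a Gaussian random walk converge whenever the adapted integrands and the walk converge jointly [23, Theorem 2.2]. Along a further subsequence, and jointly with $\kappa$, the limit therefore satisfies
$$d(\tau\beta)=(\beta+\nu)\,d\tau,\qquad dI=4\kappa^2(\beta+\nu)^2d\tau,\qquad dX=-2\kappa(\beta+\nu)\,dW.$$
Here $W$ has Brownian increments independent of $\kappa$ and of the state at time $s$. In the variables of (24),
$$\begin{aligned}
d\beta&=\nu\,d\tau/\tau,\\
db&=\kappa\,dW+\kappa^2(\beta^2+2\beta\nu-2\nu^2)\,d\tau,\\
da&=-2\kappa\nu\,dW+\nu\,(2b/\tau-2\kappa^2\beta^2-4\kappa^2\beta\nu)\,d\tau .
\end{aligned} \tag{25}$$
The true parameter corresponds to $\omega=-\beta$. By Step 1, in the limit the conditional law of $-\beta_\tau$ given $\xi_\tau$ is $P_{\xi_\tau}$.

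*Step 3: the input cannot cross its running mean.* Since $\nu/a$ is smooth, the last equation in (25) is a homogeneous linear equation for $a$ with continuous adapted coefficients. So $a$ and $\nu$ keep their sign.

If $a_\tau\ge0$, then $\beta$ is nondecreasing and $\beta+\nu\ge\beta_\tau$ on $[\tau,1]$. If $a_\tau\le0$, the reverse inequality holds. Hence
$$\mathbb E\Big[\int_\tau^1(\beta+\nu)^2\,\Big|\,\xi_\tau\Big]\ge(1-\tau)\,\psi(\xi_\tau),\qquad \psi(\xi)=\min_\pm\int\omega_\pm^2\,dP_\xi, \tag{26}$$
where $\omega_\pm$ are the positive and negative parts. Choose $c_0>0$ with $r\ge c_0\delta^2$, and define the open set
$$D_\tau=\{\xi:\ c_0(1-\tau)\psi(\xi)>C_0\}.$$

*Step 4: $D_\tau$ is reached.* Up to the factor $\kappa$, the noise vector field in (25) is $\dot b=1$, $\dot a=-2\nu$, $\dot\beta=0$. Follow its flow with $\tau=s$ fixed. Then $|a|$ is nonincreasing, so $\int|\nu|\,db<\infty$. Hence $\nu\to0$ along a sequence with $b\to\infty$. Also $\int|\omega|\,dP_\xi\to\infty$, because $a$ stays bounded. Along this sequence both integrals $\int\omega_\pm\,dP_\xi$ diverge, so $\psi\to\infty$.

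We use the support theorem [24], after localization. A diffusion with smooth coefficients stays, with positive probability, in any uniform neighborhood of a bounded path obtained from its Stratonovich form by replacing $W$ with a smooth function. A linear ramp of fixed height on $[s,\tau]$ reproduces the flow above as $\tau\downarrow s$. So for each initial state there is a rational $\tau\in(s,1)$ at which $\xi_\tau\in D_\tau$ has positive probability. By countability, $\mathbb P(\xi_\tau\in D_\tau)>0$ for some fixed $\tau$.

*Step 5: the improvement.* Let $\phi$ be continuous with values in $[0,1]$ and positive exactly on $D_\tau$. At time $\lfloor\tau T\rfloor$, switch with probability $\phi(\hat\xi)$ to a fresh run of the basic policy. By (12), (26) and Fatou's lemma, the regret saved, divided by $\sqrt T$, has lower limit at least
$$\mathbb E\big[\phi(\xi_\tau)\big(c_0(1-\tau)\psi(\xi_\tau)-C_0\big)\big]>0 .$$
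This contradicts optimality. ∎
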